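# Counting concepts and hypotheses: a direct reduction from #SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Kuznetsov's theorem that counting the concepts of a formal context is #P-complete under polynomial-time Turing reductions. The clauses of an arbitrary CNF, supplemented by one tautology for each variable, are used both as objects and as attributes. A truth assignment that falsifies $k$ clauses then yields exactly $2^k$ concepts. This gives a one-query reduction from #SAT with no intermediate hard problem. The #P-completeness of counting all hypotheses and all minimal hypotheses follows.

*Keywords:* Concept lattices; Hypotheses; Counting complexity

## 1. Introduction

Formal concept analysis (FCA) [5] describes a binary data table by its lattice of concepts. In Finn's model of learning [4], certain concepts of the positive examples provide classification rules, called hypotheses. Kuznetsov proved that counting concepts is #P-complete ([8] and [9, Theorem 5]), and that the same holds for hypotheses and minimal hypotheses [9, Corollary to Theorem 5, and Theorem 6].

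His proofs rest on two theorems of Valiant [14], on counting the models of a monotone 2-CNF and on counting minimal vertex coverings. Here we prove all three results using only the counting version of Cook's theorem. The main step is a single computation of a closure in a context made of the clauses of a CNF.

Section 2 fixes the terminology. In Section 3 we express the number of concepts of this context as a sum over truth assignments. In Section 4 we represent concepts as minimal hypotheses. Section 5 compares the argument with earlier ones and derives the complexity results.

## 2. Main definitions: concepts, hypotheses, and counting problems

We use the notation of [5,9]. All sets are finite.

**Definition 1.** A *context* $K=(G,M,I)$ consists of a set $G$ of objects, a set $M$ of attributes, and a relation $I\subseteq G\times M$. For $A\subseteq G$ and $B\subseteq M$ put

$$A'=\{m\in M\mid A\times\{m\}\subseteq I\},\qquad B'=\{g\in G\mid \{g\}\times B\subseteq I\}.$$

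A *concept* is a pair $(A,B)$ with $A'=B$ and $B'=A$. Its *extent* is $A$ and its *intent* is $B$. The set of concepts is denoted by $\mathfrak B(K)$.

Thus the concepts are the componentwise maximal pairs $(A,B)$ with $A\times B\subseteq I$. A concept is determined by its extent, and $A$ is an extent iff $A''=A$. The intents are the intersections of sets $\{g\}'$, the empty intersection being $M$.

**Definition 2.** A *learning context* $K_\pm$ is given by contexts $K_+=(G_+,M,I_+)$ and $K_-=(G_-,M,I_-)$ of positive and negative examples. In these contexts we write $(\cdot)^+$ and $(\cdot)^-$ instead of $(\cdot)'$. A *(positive) hypothesis* is an intent $H$ of $K_+$ such that $H\not\subseteq\{g\}^-$ for every $g\in G_-$. It is *minimal* if none of its proper subsets is a hypothesis.

The class #P consists of the functions that count polynomial-length witnesses verifiable in polynomial time. Completeness is meant under polynomial-time Turing reductions, as in [14] and hence in [9]. The only hardness result we use is the counting version of Cook's theorem [12,14], which states that the following problem #SAT is #P-complete:

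*Input:* A CNF $C$ over a set $X$ of variables.
*Output:* The number $\#C$ of truth assignments to $X$ that satisfy $C$.

## 3. Lattice-theoretic interpretation of a CNF

Let $C=\bigwedge_{i\in J}D_i$ be a CNF over $X$. Different indices may carry the same clause. Let $P_i$ and $N_i$ be the sets of variables that occur in $D_i$ positively and negatively, respectively. We identify an assignment with the set $T\subseteq X$ of its true variables, and write $f(T)$ for the number of indices $i$ such that $T$ falsifies $D_i$.

**Definition 3.** The *clause context* of $C$ is $K(C)=(J,J,I)$, where

$$iIj\quad\Longleftrightarrow\quad i\ne j\ \text{ and }\ N_i\cap P_j=\emptyset .$$

**Lemma 1.** *If $C$ contains the clause $x\vee\neg x$ for every $x\in X$, then*

$$|\mathfrak B(K(C))|=\sum_{T\subseteq X}2^{f(T)}.$$

**Proof.** Fix $T\subseteq X$. It suffices to show that exactly $2^{f(T)}$ extents $A$ satisfy $\bigcup_{i\in A}N_i=T$. Put

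$$G_T=\{i\in J\mid N_i\subseteq T\},\qquad M_T=\{j\in J\mid P_j\subseteq X\setminus T\}.$$

The clauses falsified by $T$ are those indexed by $G_T\cap M_T$. An index $t_x$ of the clause $x\vee\neg x$ lies in $G_T\setminus M_T$ if $x\in T$, and in $M_T\setminus G_T$ if $x\notin T$.

Let $A\subseteq J$ satisfy $\bigcup_{i\in A}N_i=T$. Then $A\subseteq G_T$, and Definition 3 gives $A'=M_T\setminus A$. This set contains $t_x$ for every $x\notin T$, so $\bigcup_{j\in A'}P_j=X\setminus T$. Applying Definition 3 again, we get

$$A''=G_T\setminus A'=A\cup(G_T\setminus M_T).$$

Hence $A$ is an extent iff

$$G_T\setminus M_T\subseteq A\subseteq G_T. \tag{1}$$

Moreover, every set $A$ satisfying (1) has $\bigcup_{i\in A}N_i=T$, since it lies in $G_T$ and contains $t_x$ for every $x\in T$. So the extents in question are exactly the sets (1), and there are $2^{|G_T\cap M_T|}=2^{f(T)}$ of them. □

**Example 1.** The CNF $(x\vee y)\wedge(\neg x\vee y)$, with its two tautologies added, has the following clause context.

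| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| 1: $x\vee\neg x$ | | × | | × |
| 2: $y\vee\neg y$ | × | | | |
| 3: $x\vee y$ | × | × | | × |
| 4: $\neg x\vee y$ | | × | | |

The assignment $\emptyset$ falsifies clause 3 and yields the extents $\emptyset$ and $\{3\}$. The assignment $\{x\}$ falsifies clause 4 and yields $\{1,3\}$ and $\{1,3,4\}$. The satisfying assignments $\{y\}$ and $\{x,y\}$ yield one extent each, namely $\{2,3\}$ and $\{1,2,3,4\}$.

Definition 3 was suggested by Day's doubling of an interval in a lattice [2], which Geyer [6] studied in terms of FCA. The assignments falsifying a nontautological clause $D_i$ form the interval $[N_i,X\setminus P_i]$ in the lattice of subsets of $X$, and each clause may be thought of as doubling everything that lies over its interval.

## 4. Interpretation of concepts as minimal hypotheses

The next lemma combines two known observations. Concepts are the complements of the minimal vertex coverings of the bipartite graph of nonincident pairs, and minimal vertex coverings can be represented as minimal hypotheses [9]. We give a direct proof.

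**Lemma 2.** *From a context $K=(G,M,I)$ one can construct in polynomial time a learning context with exactly $|\mathfrak B(K)|$ minimal hypotheses.*

**Proof.** Let $W$ be the disjoint union of $G$ and $M$. Take $K_+=(W,W,\ne)$, in which every subset of $W$ is an intent. For each $(g,m)\in(G\times M)\setminus I$ take a negative example with attribute set $W\setminus\{g,m\}$.

Every $H\subseteq W$ can be written uniquely as $W\setminus(A\cup B)$ with $A\subseteq G$ and $B\subseteq M$. It is a hypothesis iff it meets every nonincident pair $\{g,m\}$, that is, iff $A\times B\subseteq I$. Hence $H$ is a minimal hypothesis iff $(A,B)$ is maximal with this property, that is, iff $(A,B)$ is a concept. □

## 5. Complexity results about concepts and hypotheses

### 5.1. Earlier reductions

The earlier proofs known to us that counting concepts is hard all start from a restricted counting problem, whose hardness is a separate theorem. Kuznetsov [8,9] starts from monotone 2-CNF, or equivalently from independent sets in graphs. Valiant [14] proved this problem hard by way of the permanent and interpolation. One can also start from the theorem of Provan and Ball [11] on counting antichains, since the antichains of an ordered set $Q$ correspond to the concepts of $(Q,Q,\not\geq)$. Counting maximal independent sets in bipartite graphs, treated by Vadhan [13], is the problem of counting concepts in another language. Goldberg, Gysel and Lapinskas [7] give a short reduction to it, again from counting independent sets.

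The constructions closest to ours are those of [7] and of Faben [3]. In [7] the count is also a sum of powers of two over all subsets of a set, and the relevant terms are separated by repeating gadgets. Pendant vertices there play a role similar to that of our tautologies. Faben reduces #SAT modulo 2 to counting independent sets modulo 2 by letting each unsatisfied clause contribute a factor of two. Thus neither these weights nor the repetition used below are new. Our contribution is to realize the weights by Definition 3 and Lemma 1.

The permanent can already be avoided by known means (see also [10]). The shortest such route we know is to repeat the auxiliary vertices of Faben's graph, so as to recover the exact count, and then apply Kuznetsov's reduction. This needs two constructions, each with its own counting argument. The first is a graph with literal, variable and clause vertices, in which the contribution of partial assignments must be cancelled. The second is a context with a block of objects for every edge, whose count must be complemented. Each step is short, but Lemma 1 replaces both, and it involves neither partial assignments nor complementation of the count.

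For minimal hypotheses, a direct encoding of satisfiability was given by Babin and Kuznetsov [1] in their study of enumeration. Here Lemma 2 makes a second encoding unnecessary.

### 5.2. The number of concepts, hypotheses, and minimal hypotheses

**Theorem 3** (Kuznetsov). *The following problem is #P-complete:*

*Input:* A context $K=(G,M,I)$.
*Output:* $|\mathfrak B(K)|$.

**Proof.** The problem is in #P, since it counts the sets $A\subseteq G$ with $A''=A$.

Let $C$ be a CNF with $n$ variables and $s$ clauses. Form $C^*$ by writing each clause $n+1$ times and adding $x\vee\neg x$ for each variable $x$. The context $K(C^*)$ has $(n+1)s+n$ objects and as many attributes, and it is constructed in polynomial time.

Apply Lemma 1 to $C^*$. An assignment that satisfies $C$ contributes $1$ to the sum. Any other assignment falsifies at least $n+1$ clauses of $C^*$, so it contributes a multiple of $2^{n+1}$. Since $0\le\#C\le 2^n$, we obtain

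$$\#C=|\mathfrak B(K(C^*))|\bmod 2^{n+1}.$$

This reduces #SAT to our problem with one query. □

**Corollary.** *Determining the number of hypotheses of a learning context is #P-complete.*

**Proof.** Definition 2 can be checked for a given set in polynomial time, so the problem is in #P. If $G_-=\emptyset$, the hypotheses are exactly the intents of $K_+$, and Theorem 3 applies. □

**Theorem 4** (Kuznetsov). *The following problem is #P-complete:*

*Input:* A learning context $K_\pm$.
*Output:* The number of its minimal positive hypotheses.

**Proof.** Hardness follows from Theorem 3 and Lemma 2.

For membership in #P, we show that a hypothesis $H$ is nonminimal iff, for some $g\in G_+$, the set $H\cap\{g\}^+$ is a hypothesis different from $H$. This condition can be tested in polynomial time, and it is clearly sufficient. Conversely, let $H_1\subsetneq H$ be a hypothesis. Since $H_1$ is an intersection of sets $\{g\}^+$, one of these sets contains $H_1$ but not $H$. For this $g$, the intent $H\cap\{g\}^+$ is a proper subset of $H$. It contains $H_1$, so it is contained in the attribute set of no negative example. Hence it is a hypothesis. □

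Interchanging $K_+$ and $K_-$ gives the corresponding statements for negative hypotheses.

## 6. Conclusion

Once a tautology is added for each variable, the clause context of a CNF has $\sum_T2^{f(T)}$ concepts. Repeating the clauses and taking one remainder recovers the number of satisfying assignments. This proves the three counting results of [9] in their full generality from the hardness of #SAT alone. The NP-completeness results of [9] on size constraints and classification are separate and were not considered here.

## References

[1] M.A. Babin, S.O. Kuznetsov, Dualization in lattices given by ordered sets of irreducibles, Theoret. Comput. Sci. 658 (2017) 316–326; arXiv:1504.01145.

[2] A. Day, A simple solution to the word problem for lattices, Canad. Math. Bull. 13 (1970) 253–254.

[3] J. Faben, The complexity of counting solutions to Generalised Satisfiability Problems modulo $k$, arXiv:0809.1836, 2008.

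[4] V.K. Finn, Plausible reasoning in systems of JSM-type, Itogi Nauki Tekh., Inform. 15 (1991) 54–101 (in Russian).

[5] B. Ganter, R. Wille, Formal Concept Analysis: Mathematical Foundations, Springer, Berlin, 1999.

[6] W. Geyer, The generalized doubling construction and formal concept analysis, Algebra Universalis 32 (1994) 341–367.

[7] L.A. Goldberg, R. Gysel, J. Lapinskas, Approximately counting locally-optimal structures, J. Comput. System Sci. 82 (2016) 1144–1160; arXiv:1411.6829.

[8] S.O. Kuznetsov, On computing the size of a lattice and related decision problems, Order 18 (2001) 313–321.

[9] S.O. Kuznetsov, Complexity of learning in concept lattices from positive and negative examples, Discrete Appl. Math. 142 (2004) 111–125.

[10] T. Laakkonen, K. Meichanetzidis, J. van de Wetering, Picturing counting reductions with the ZH-calculus, arXiv:2304.02524, 2023.

[11] J.S. Provan, M.O. Ball, The complexity of counting cuts and of computing the probability that a graph is connected, SIAM J. Comput. 12 (1983) 777–788.

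[12] J. Simon, On some central problems in computational complexity, Ph.D. Thesis, Cornell University, 1975.

[13] S.P. Vadhan, The complexity of counting in sparse, regular, and planar graphs, SIAM J. Comput. 31 (2001) 398–427.

[14] L.G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Comput. 8 (1979) 410–421.
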